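# A Local and Parallel Komlós Theorem for Rounding in Large-Scale Mixed-Integer Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rounding for constraint-coupled mixed-integer linear programs (MILPs) on a network in which each primal agent talks only to the dual agents whose constraints involve it. Suppose that no agent can change the vector of constraint values by more than $\Delta$ in Euclidean norm. We show that any relaxed solution can be rounded without bias, in polylogarithmically many rounds, so that with high probability every constraint changes by $O(\Delta)$. This error does not depend on the number of agents, the number of constraints, or the degrees of the network.

The main step is a randomized algorithm that attains constant discrepancy in the Komlós vector balancing problem. It takes polylogarithmically many rounds with messages of polynomial size. With messages of $O(1)$ numbers it takes $\sqrt D$ times polylogarithmically many rounds, where $D$ is the maximum degree. It also has polylogarithmic parallel depth. All bounds assume unit-cost real arithmetic, and the constants and exponents are large.

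## I. Introduction

In task assignment and many other multi-agent problems, $m$ agents make discrete choices subject to $y$ shared linear constraints. A standard distributed approach tightens the shared constraints, solves a convex relaxation, and converts the result into a mixed-integer point [2]–[4].

Fina and Hale [1] gave this approach a block structure. The constraints are divided among dual agents, and a primal agent needs to hear only from those whose constraints involve it. Their tightening, taken from [2], is still global: it is $y$ times the largest contribution of one agent. They round onboard each agent and leave the rounding error to later work. The follow-up [5] obtains feasibility after rounding by tightening the constraints. However, rounding an arbitrary relaxed point without communication must make an error that grows with the number of agents in a constraint (Proposition 2).

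This leaves a basic question about the block structure. Can agents that use only nearby information round with an error that does not grow with the size of the system?

For a central planner, this is the Komlós problem: given vectors of Euclidean norm at most one, find signs for which the signed sum is $O(1)$ in every coordinate. Guo, Fang and Lu recently proved that such signs exist [6], and an elementary proof is in [7]. The signs can be found in polynomial time [8], and in matrix-multiplication time [9].

Those algorithms see the whole matrix. Running them separately on pieces of the network does not suffice, because a constraint collects an error from every piece that it meets. Among distributed methods, the Lovász local lemma [11] gives an error that grows with the number of agents in a constraint, and degree splitting [12] treats incidence matrices of graphs. We know of no earlier algorithm that attains the Komlós bound in polylogarithmically many rounds or in polylogarithmic depth. This paper gives one that does both.

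The algorithm is a random walk in a cube, as in [14], and it uses several known ideas:

- protection of rows with much remaining mass, from [13];
- exponential weights and a dimension count, as in [15];
- an energy term in the weights, from [16];
- control of the top eigenvalue of a weighted Gram matrix, which goes back to [8].

We claim no novelty for this sequential skeleton. The obstacle to distributing it is that a top eigenvector depends on distant data and can change abruptly under small perturbations. We replace it by the solution of $v^{1+\varepsilon}=\mathbf 1+Kv$, where $K$ is entrywise nonnegative and $\varepsilon\asymp1/\log(m+y)$. This solution is stable entry by entry and can be computed locally. It is also a single vector, so the dimension count survives. Separate clusters of agents can then take steps of inverse polylogarithmic length at the same time.

The contributions, all in a unit-cost real arithmetic model, are as follows.

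- We give a randomized local and parallel algorithm for the Komlós problem with constant discrepancy (Theorem 1). Its proof does not use [6]–[9].
- We round relaxed MILP solutions without bias and with error $O(\Delta)$ (Theorem 2). If each agent has unit range in at most $t$ constraints, the required tightening is $O(\sqrt t)$, in place of $y$.
- Given a Slater point with enough slack and exact solvers for local relaxations, we solve the whole MILP approximately by local communication (Theorem 3).

Section II states the problems. Section III defines and analyzes the algorithm and recovers mixed-integer solutions. Section IV gives lower bounds, and Section V concludes.

## II. Preliminaries and Problem Statements

We write $[s]=\{1,\dots,s\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\preceq$ for the semidefinite order. Powers, logarithms and inequalities of vectors are entrywise.

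**Problem 1 (Original MILP).**
$$\text{minimize } \sum_{\ell=1}^m c_\ell^Tx_\ell\quad\text{subject to}\quad\sum_{\ell=1}^m A_\ell x_\ell\le b,\qquad x_\ell\in X_\ell\ \text{ for all }\ell\in[m],$$
*where $b\in\mathbb R^y$ and each $X_\ell$ is a mixed-integer set.*

We abbreviate the two sums by $c^Tx$ and $Ax$.

**Problem 2 (Relaxed MILP with tightening $\rho\ge0$).**
$$\text{minimize } c^Tz\quad\text{subject to}\quad Az\le b-\rho\mathbf 1,\qquad z_\ell\in\operatorname{conv}(X_\ell)\ \text{ for all }\ell\in[m].$$

**Assumption 1 (Bounded Contributions).** *Each $X_\ell$ is nonempty and compact. All agents know a number $\Delta>0$ with $\|A_\ell(x_\ell-x_\ell')\|\le\Delta$ for all $\ell$ and all $x_\ell,x_\ell'\in X_\ell$.*

The network has $m$ primal agents and one dual agent for each constraint. Primal agent $\ell$ is linked to dual agent $i$ when row $i$ of $A_\ell$ is nonzero. Agents have distinct identifiers and private randomness. They know a bound $N\ge m+y$ and a bound $D\le N$ on the degrees. By enlarging $N$, we assume throughout that it exceeds a sufficiently large absolute constant.

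In one *round*, each agent computes and then sends a message to each neighbor. A message is *short* if it holds $O(1)$ numbers. Real arithmetic, comparisons, floors, $\exp$ and $\log$ have unit cost.

Rounds do not require a common clock. Each agent can label its messages by round and wait for its neighbors [18]. The output is then independent of the delays. If every computation and delivery takes time at most $B$, then $n$ rounds take time $O(Bn)$.

We will reduce rounding to the following problem.

**Problem 3 (Signing).** *Primal agent $j$ holds a column $a_j=(a_{ij})_{i\in[y]}$ with $\|a_j\|\le1$, where $a_{ij}=0$ unless $j$ is linked to $i$. Choose $\sigma_j\in\{-1,1\}$ so that $\|\sum_j\sigma_ja_j\|_\infty$ is small.*

We use the random partition of Miller, Peng and Xu.

**Proposition 1.** *Let $r\ge1$ and $0<\theta<1$. In $O(r\theta^{-1}\log(N/\theta))$ rounds of short messages, the network can be randomly partitioned into clusters with spanning trees of depth $O(r\theta^{-1}\log(N/\theta))$. For each node, the ball of radius $r$ around it lies in one cluster with probability at least $1-\theta$.*

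*Proof.* This is the construction of [17]. Each node draws an exponential shift of rate $\theta/(4r)$, capped at $(4r/\theta)\ln(2N/\theta)$. Each node joins the center that maximizes shift minus distance, with ties broken by identifier.

Without the cap, memorylessness shows that a node's best center wins by more than $2r$ with probability at least $e^{-\theta/2}$. Its whole ball then joins that center. The cap has an effect with probability at most $\theta/2$. ∎

## III. Distributed Algorithm

### A. Algorithm Definition

We first solve Problem 3. Set
$$\Lambda=\ln N,\quad\varepsilon=\frac1{6\Lambda},\quad\delta=\Lambda^{-10},\quad\tau=\Lambda^{-4},\quad\kappa=\Lambda^5,\quad L=\Big\lceil\log_2\frac2\varepsilon\Big\rceil,\quad T=\Big\lceil\frac{200\Lambda^2}{\delta^2}\Big\rceil,$$
$$\beta=1400,\qquad\eta=\frac1{4\beta^2},\qquad r_k=100\cdot2^{-k}\quad(k\ge0).$$

The algorithm moves a point $u\in(-1,1)^m$, starting from $0$. Column $j$ is *live* if $1-u_j^2>N^{-2}$, and only live columns move. Let $V$ be the set of live columns. Vectors and matrices below are indexed by $V$.

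**Levels.** Dual agent $i$ tracks a set $I_i$ of columns, initially the support of row $i$. Its mass is $\mu_i=\sum_{j\in I_i}a_{ij}^2$. Its level $k_i$ is

- $-1$ if $\mu_i>100$;
- $k\ge0$ if $r_k/2<\mu_i\le r_k$;
- $\infty$ if $I_i$ is empty.

To *clean* row $i$, first remove the non-live columns from $I_i$ and recompute $k_i$. Then, while $0\le k_i<\infty$ and the largest $a_{ij}^2$ with $j\in I_i$ exceeds $\eta r_{k_i}$, *drop* that column from $I_i$ and recompute $k_i$. A dropped column can remain live. Levels never decrease.

**Monitors.** A row at level $0\le k<\infty$ has two monitors $e=(i,\pm)$, each with a weight $w_e>0$. If cleaning changes the level of a row, its old monitors are discarded. If the new level $k$ is finite, two new monitors are created with weight $r_k2^{-k}/40$.

For $e=(i,\pm)$, define vectors $p_e$ and $g_e$, supported on $I_i$, by
$$p_{ej}=\frac{a_{ij}^2}{r_k},\qquad g_{ej}=\pm\frac{a_{ij}}{\sqrt{r_k}}-2\beta p_{ej}u_j .$$
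Since $2\beta\sqrt\eta=1$, after cleaning we have
$$\tfrac12<p_e^T\mathbf 1\le1,\qquad p_{ej}\le\eta,\qquad g_{ej}^2\le4p_{ej}.\tag{1}$$
When $u$ moves to $u+\xi$, the logarithm of $w_e$ is increased by
$$g_e^T\xi-\beta\sum_jp_{ej}\xi_j^2=\pm\frac1{\sqrt{r_k}}\sum_{j\in I_i}a_{ij}\xi_j-\beta\sum_jp_{ej}\big((u_j+\xi_j)^2-u_j^2\big).\tag{2}$$

The *blocked vectors* are the rows at level $-1$, restricted to $V$, and the vectors $g_e$ with $w_e\ge800$. Let $Y$ be the sum of $nn^T$ over the blocked vectors $n$.

**Potential.** Define
$$M=\sum_ew_ep_ep_e^T,\qquad R=\operatorname{diag}\Big(\frac1{20}\sum_i2^{-k_i}a_{ij}^2\Big)_{j\in V}\preceq\frac1{10}I .$$
The matrix $R$ is a reserve that pays for future monitors. The potential is
$$\Psi=\max_{v\ge0}U(v),\qquad U(v)=v^T(M+R)v+2\cdot\mathbf 1^Tv-\frac2{2+\varepsilon}\sum_jv_j^{2+\varepsilon}.$$

The agents never compute $\Psi$. They approximate its maximizer by iterating
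$$\mathcal T(v)=\big(\mathbf 1+(M+R)v\big)^{1/(1+\varepsilon)}.$$
From now on, $v$ denotes the result of $\lceil100\Lambda^2\rceil$ iterations started at $\mathbf 1$. In particular, $v\ge\mathbf 1$.

**Quadratic model.** Put
$$q_e=w_e(p_e^Tv)^2,\qquad G=\sum_eq_eg_eg_e^T,\qquad\Omega=\operatorname{diag}\Big(\sum_eq_ep_e\Big),$$
$$\Theta=(1+\varepsilon)\operatorname{diag}(v^\varepsilon)-R\succeq0.9I,\qquad P=\Theta^{-1/2}M\Theta^{-1/2},\qquad J=\Theta^{-1/2}\sum_ew_e(p_e^Tv)\,p_eg_e^T .$$
With $f(s)=2+(2/\varepsilon)(2s)^L$, define
$$Q=\tfrac12G+J^Tf(P)J-\beta\Omega .$$
The matrix $Q$ will bound the second-order change of $\Psi$. The entries $Q_{jj'}$ and $Y_{jj'}$ vanish when $j$ and $j'$ are more than $2L+4$ links apart.

**Clusters.** Draw a partition from Proposition 1 with $r=2L+4$ and $\theta=1/10$. For a cluster $C$ containing live columns, let $\nu_C$ be one plus the average of $\Omega_{jj}$ over those columns. A live column $j\in C$ is *active* if its ball of radius $2L+4$ lies in $C$ and $\Omega_{jj}\le10\nu_C$.

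Restricted to the active columns, $Q$ and $Y$ are block diagonal, with one block for each cluster. Let $Z=\operatorname{diag}(1-u_j^2)$. Let $H$ be the block diagonal matrix whose block on the active columns of $C$ is the corresponding block of
$$Z\big(Q/\nu_C+\kappa Y\big)Z .$$
The step is obtained by filtering out the positive part of $H$.

**Lemma 1 (Filter).** *There is an explicit polynomial $\pi$ of degree $O(\sqrt D\,\Lambda^{7.5})$ such that $0\le\pi(\lambda)\le1$ and $\lambda\pi(\lambda)^2\le\tau$ on $[-10\beta,10\kappa D]$, and $\pi\ge1/2$ on $[-10\beta,0]$.*

*Proof.* Let $s(\lambda)=\sqrt{(\lambda+10\beta)/(11\kappa D)}\in[0,1]$. Write $s(0)=s_0-a$ and $s(\tau)=s_0+a$, so that $a$ has order $\tau/\sqrt{\kappa D}$.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. The function $\mathsf T_n(1+(a^2-s^2)/4)^2$ is at most $1$ for $a\le|s|\le2$. For $|s|\le a/2$ it is at least $e^{c'na}/4$, where $c'>0$ is an absolute constant.

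Let $\chi$ be its antiderivative, normalized by $\chi(-2)=0$ and $\chi(2)=1$. For a suitable $n=O(\Lambda/a)$, the polynomial $\chi$ is within $\tau/(11\kappa D)$ of $0$ on $[-2,-a]$, and within the same distance of $1$ on $[a,2]$.

The product $\chi(s_0-s)\chi(s_0+s)$ is even in $s$, so it is a polynomial $\pi$ in $\lambda$. It takes values in $[0,1]$. It is at least $1/2$ for $\lambda\le0$, and at most $\tau/(11\kappa D)$ for $\lambda\ge\tau$. ∎

Set $S=\pi(H)$, extended by zero to the inactive columns.

---

**Algorithm 1**

**Initialize:** Set $u=0$, $I_i=\{j:a_{ij}\ne0\}$ and $k_i=-1$, with no monitors. Clean all rows.

**Repeat $T$ times:**

1. Compute $v$ by iterating $\mathcal T$.
2. Draw a fresh partition and find the active columns.
3. Draw independent uniform signs $\zeta_j$ and compute $S\zeta$.
4. Clip each entry of $S\zeta$ to $[-\Lambda,\Lambda]$. Multiply the result by $\delta Z$ to obtain $\xi$.
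5. Update the weights by (2), replace $u$ by $u+\xi$, and clean all rows.

**Output:** $\sigma_j=\operatorname{sign}(u_j)$, using a fair coin if $u_j=0$.

---

Clipping keeps $u$ in $(-1,1)^m$, so the algorithm is always well defined.

### B. Convergence Analysis

For positive vectors, let $\operatorname{dist}(v,v')=\|\ln v-\ln v'\|_\infty$. Contraction in this metric is a standard tool of nonlinear Perron–Frobenius theory [19].

**Lemma 2 (Potential).**

*(a) The function $U$ has a unique maximizer $\hat v$, which is the positive fixed point of $\mathcal T$. Moreover,*
$$\Psi=\sum_j\hat v_j+\frac\varepsilon{2+\varepsilon}\sum_j\hat v_j^{2+\varepsilon}.$$

*(b) If every $\ln w_e$ changes by at most $\gamma$, then $\hat v$ moves by at most $\gamma/\varepsilon$ in the metric $\operatorname{dist}$.*

*(c) Cleaning does not increase $\Psi$, and initially $\Psi\le3N$.*

*(d) Suppose that the rows are clean and $\Psi\le N^4$. Then $\operatorname{dist}(v,\hat v)\le N^{-14}$, and the residual $\mathbf 1+(M+R)v-v^{1+\varepsilon}$ has entries in $[0,N^{-9}]$. In addition,*
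$$v^\varepsilon\le2\cdot\mathbf 1,\qquad\|v\|^2\le\frac{3\Psi}\varepsilon,\qquad\operatorname{tr}\Omega\le\sum_eq_e\le2\|v\|^2,\qquad\sum_ew_e\le8|V|,\tag{3}$$
$$0\preceq P\preceq(1-\varepsilon/2)I,\qquad J^TJ\preceq G.\tag{4}$$

*Proof.* (a) A maximizer exists because the last term of $U$ dominates at infinity. It is positive because $\partial_jU>0$ whenever the $j$th coordinate is zero. It is therefore a fixed point of $\mathcal T$.

Since $M+R$ is entrywise nonnegative, $\mathcal T$ is monotone and contracts $\operatorname{dist}$ by the factor $1/(1+\varepsilon)$. This gives uniqueness. Substituting the fixed point equation into $U$ gives the formula for $\Psi$.

(b) The entries of $M+R$ change by factors in $[e^{-\gamma},e^\gamma]$. The distance $d$ between the two fixed points thus satisfies $d\le(\gamma+d)/(1+\varepsilon)$.

(c) Removing a column from $V$ forces one coordinate in the maximization to be zero. Shrinking $I_i$ or discarding a monitor decreases $M$ entrywise. None of these operations increases $\Psi$.

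Suppose that row $i$ moves from level $k$ to a finite level $k'>k$. At a test vector $z$, its two new monitors add
$$\frac{r_{k'}2^{-k'}}{20}(p_e^Tz)^2\le\frac{2^{-k'}}{20}\sum_ja_{ij}^2z_j^2$$
to $U$, by Cauchy–Schwarz and (1). The reserve term falls by at least this much, because $2^{-k}-2^{-k'}\ge2^{-k'}$.

Before the first cleaning, $M=0$ and $R\preceq I/10$. Each coordinate then contributes at most $3$ to $U$.

(d) Monotonicity and (a) give $\mathbf 1\le v\le\mathcal T(v)\le\hat v\le N^4\mathbf 1$. Hence $\hat v_j^\varepsilon\le e^{2/3}<2$, and
$$\operatorname{dist}(v,\hat v)\le4\Lambda(1+\varepsilon)^{-100\Lambda^2}\le N^{-14}.$$
The residual lies between $0$ and $\hat v^{1+\varepsilon}-v^{1+\varepsilon}\le N^{-9}\mathbf 1$.

In particular, $(M+R)v\le v^{1+\varepsilon}$. Using $2|z_jz_{j'}|\le z_j^2v_{j'}/v_j+z_{j'}^2v_j/v_{j'}$, we obtain
$$M+R\preceq\operatorname{diag}(v^\varepsilon)\preceq2I.\tag{5}$$
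Now (3) follows from (a), (1), (5), and the relations $\sum_eq_e=v^TMv$ and $\frac14\sum_ew_e\le\mathbf 1^TM\mathbf 1$.

By (5), $\Theta-M\succeq\varepsilon\operatorname{diag}(v^\varepsilon)\succeq(\varepsilon/2)\Theta$, which bounds $P$. Finally, Cauchy–Schwarz over $e$ gives $(z^TJ\xi)^2\le(z^TPz)(\xi^TG\xi)$ for all $z$ and $\xi$. Thus $J^TJ\preceq G$. ∎

In the next three lemmas, the rows are clean and $\Psi\le N^4$. The first shows that the quadratic model remains accurate when all columns move at once.

**Lemma 3 (One Step).** *Let $\gamma=\delta\Lambda$. Suppose that $\|\xi\|_\infty\le\gamma$ and $|g_e^T\xi|\le2\gamma$ for all $e$. Then the potential $\Psi'$ after the step satisfies*
$$\Psi'\le\Psi+\sum_eq_e\,g_e^T\xi+\xi^TQ\xi+O(\gamma^3\varepsilon^{-4})\,\Psi .$$

*Proof.* By Lemma 2(c), it suffices to bound the potential before cleaning. Let $M'$ be the matrix with the updated weights, and let $v+h$ be the new maximizer. Then
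$$\Psi'\le U(v+h)+(v+h)^T(M'-M)(v+h).$$

Each $\ln w_e$ changes by at most $3\gamma$. Lemma 2(b) and (d) therefore give $|h_j|\le\vartheta v_j$ for all $j$, where $\vartheta=4\gamma/\varepsilon$.

The gradient of $U$ at $v$ is twice the residual. Taylor's theorem, applied to each coordinate, yields
$$U(v+h)\le U(v)-h^T(\Theta-M)h+O(\vartheta^3)\|v\|^2 .$$
The gradient term is absorbed in the error because $N^{-9}\le\vartheta^2$ and $v\ge\mathbf 1$.

Next, expand the exponential of (2), and use $|p_e^Th|\le\vartheta\,p_e^Tv$. This gives
$$(v+h)^T(M'-M)(v+h)=\sum_eq_e\,g_e^T\xi+\tfrac12\xi^TG\xi-\beta\xi^T\Omega\xi+2h^T\Theta^{1/2}J\xi+O(\vartheta^3)\sum_eq_e .$$

Completing the square shows that
$$2h^T\Theta^{1/2}J\xi-h^T(\Theta-M)h\le\xi^TJ^T(I-P)^{-1}J\xi .$$
We have $f\ge2$ on $[0,1/2]$ and $f\ge2/\varepsilon$ on $[1/2,1]$. Hence $(I-P)^{-1}\preceq f(P)$, by (4). Adding the estimates, and using $U(v)\le\Psi$ and (3), proves the lemma. ∎

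**Lemma 4 (Safe Directions).** *There is a subspace $E\subseteq\mathbb R^V$ of codimension at most $0.04|V|$ on which $\xi^TQ\xi\le0$ and $n^T\xi=0$ for every blocked vector $n$.*

*Proof.* We impose four families of linear conditions, each of size at most $|V|/100$.

1. Require $\xi$ to be orthogonal to the rows at level $-1$. Each has mass above $100$, and the total mass is at most $|V|$.
2. Require $g_e^T\xi=0$ whenever $w_e\ge800$. The count follows from (3).
3. Require $J\xi$ to be orthogonal to the eigenvectors of $P$ with eigenvalue above $1/4$. By (1) and (3), $\operatorname{tr}M\le8\eta|V|$. There are thus at most $4\operatorname{tr}P\le36\eta|V|$ such eigenvectors.
4. On the coordinates with $\Omega_{jj}>0$, require $\Omega^{1/2}\xi$ to be orthogonal to the eigenvectors of $\Omega^{-1/2}G\Omega^{-1/2}$ with eigenvalue above $400$. By (1), $G_{jj}\le4\Omega_{jj}$, so this matrix has trace at most $4|V|$. The remaining rows and columns of $G$ vanish.

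Since $f\le3$ on $[0,1/4]$, the third family and (4) give $\xi^TJ^Tf(P)J\xi\le3\xi^TG\xi$. The fourth gives $\xi^TG\xi\le400\,\xi^T\Omega\xi$. Therefore
$$\xi^TQ\xi\le(3.5\cdot400-\beta)\,\xi^T\Omega\xi=0 .\qquad∎$$

No agent needs to compute $E$. Its existence is enough to show that the clusters make progress.

**Lemma 5 (Local Steps).** *Let $\xi^\circ=\delta ZS\zeta$ be the unclipped step. For every partition, $0\preceq S\preceq I$ and*
$$\mathbb E_\zeta\big[(\xi^\circ)^TQ\xi^\circ\big]\le3\delta^2\tau\|v\|^2,\qquad\|SZn\|^2\le\frac{11\beta}\kappa\quad\text{for every blocked vector }n .$$
*Averaged over the partition, $\mathbb E\operatorname{tr}S^2\ge0.19|V|$.*

*Proof.* Cauchy–Schwarz and (1) give $G\preceq4D\Omega$. They also give $Y\preceq9DI$: the rows at level $-1$ contribute at most $DI$, and the monitors at most $8DI$. Since $0\le f\le10/\varepsilon^2$ on $[0,1]$, we have
$$-\beta\Omega\preceq Q\preceq44D\varepsilon^{-2}\Omega .$$
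Active columns satisfy $\Omega_{jj}\le10\nu_C$, so the spectrum of $H$ lies in $[-10\beta,10\kappa D]$. Lemma 1 gives $0\preceq S\preceq I$ and $SHS\preceq\tau I$.

Write $S_C$ and $H_C$ for the blocks belonging to $C$. Since $Y\succeq0$,
$$\mathbb E_\zeta\big[(\xi^\circ)^TQ\xi^\circ\big]\le\delta^2\sum_C\nu_C\operatorname{tr}(S_CH_CS_C)\le\delta^2\tau\big(|V|+\operatorname{tr}\Omega\big)\le3\delta^2\tau\|v\|^2 .$$
Also, $\kappa SZYZS\preceq SHS+10\beta I\preceq11\beta I$. This gives the bound for blocked vectors.

For the last claim, map a vector $z$ on the active columns to
$$\xi_j=(1-u_j^2)z_j/\sqrt{\nu_C}\qquad(j\in C),$$
and extend $\xi$ by zero. Each blocked vector meets the active columns of at most one cluster. If $\xi\in E$, it follows that $z^THz=\xi^TQ\xi\le0$.

Consequently, the number of nonpositive eigenvalues of $H$ is at least the number of active columns minus $0.04|V|$. Each of them contributes at least $1/4$ to $\operatorname{tr}S^2$.

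The ball condition excludes at most $|V|/10$ columns in expectation. By Markov's inequality in each cluster, the condition on $\Omega_{jj}$ excludes at most $|V|/10$ more. Hence $\mathbb E\operatorname{tr}S^2\ge(0.8-0.04)|V|/4$. ∎

We can now prove the main result.

**Theorem 1 (Local and Parallel Komlós Theorem).** *For every instance of Problem 3, Algorithm 1 outputs signs with $\mathbb E\sigma_j=0$ for all $j$. With probability at least $1-N^{-2}$,*
$$\Big\|\sum_j\sigma_ja_j\Big\|_\infty\le C_0:=2.5\cdot10^5 .$$
*With unit-cost real arithmetic, the algorithm can be executed in each of the following ways:*

*(a) in $O(\log^{24}N)$ rounds, with messages and local computations of size polynomial in $N$;*

*(b) in $O(\sqrt D\log^{30}N)$ rounds of short messages;*

*(c) in depth $\log^{O(1)}N$ on $N^{O(1)}$ parallel processors.*

*Proof.* Negating every $\zeta$ negates the path of $u$ and exchanges the two monitors of each row. It leaves $v$, $Q$, $Y$ and $S$ unchanged. Thus $\sigma$ and $-\sigma$ have the same law.

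Call a step *regular* if $\|S\zeta\|_\infty\le\Lambda$ and $|g_e^TZS\zeta|\le2\Lambda$ for all $e$. A regular step has $\xi=\xi^\circ$. Regularity is invariant under $\zeta\mapsto-\zeta$. While $\Psi\le N^4$, Hoeffding's inequality and Lemma 5 show that a step is irregular with probability at most $4Ne^{-\Lambda^2/2}\le N^{-20}$.

*The potential stays small.* Condition on a state with $\Psi\le N^4$, and apply Lemma 3 on the regular event. The linear term has expectation zero by symmetry.

We have $Q\succeq-\beta\Omega$ and $\|\xi^\circ\|_\infty\le\delta\sqrt N$. Restricting to the regular event therefore raises the expectation of the quadratic term by at most $\beta\delta^2N^{-19}\operatorname{tr}\Omega$. By Lemma 5 and (3),
$$\mathbb E\big[\Psi'\,\mathbf 1_{\rm regular}\big]\le\big(1+O(\delta^2\tau\Lambda+\delta^3\Lambda^7)\big)\Psi=\big(1+O(\delta^2\Lambda^{-3})\big)\Psi .$$

Stop the process $\Psi$ when it first exceeds $N^4$, and set it to zero if an irregular step occurs no later than that. Since $T\delta^2\Lambda^{-3}=O(1/\Lambda)$, its final expectation is at most $6N$. By Markov's inequality, all steps are regular and $\Psi\le N^4$ throughout, except with probability $6N^{-3}+TN^{-20}\le7N^{-3}$.

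*The walk finishes.* Let
$$\Phi=\sum_{j\in V}\Big(1+\ln\big(N^2(1-u_j^2)\big)\Big),\qquad\text{so that}\quad|V|\le\Phi\le3\Lambda|V| .$$
In a regular step, put $s=\delta(S\zeta)_j$, so $|s|\le1/10$. The quantity $1-u_j^2$ is multiplied by
$$\big(1-(1+u_j)s\big)\big(1+(1-u_j)s\big).$$
The logarithm of this factor is at most $-2u_js-\frac23s^2$ and greater than $-1$. Each summand of $\Phi$ thus stays positive, and removing non-live columns only decreases $\Phi$.

Symmetry and Lemma 5 give
$$\mathbb E\big[\Phi'\,\mathbf 1_{\rm regular}\big]\le\Phi-\tfrac23\delta^2\big(0.19-N^{-20}\big)|V|\le\Big(1-\frac{\delta^2}{30\Lambda}\Big)\Phi .$$
The probability that all steps are regular, $\Psi\le N^4$ throughout, and some column is still live at the end is therefore at most $3\Lambda Ne^{-20\Lambda/3}\le N^{-3}$.

*Blocked vectors barely move.* For each row $i$, form three martingales, stopped when $\Psi>N^4$. The first sums $\sum_ja_{ij}\xi_j^\circ$ over the steps at which $k_i=-1$. The other two, one for each sign, sum $g_e^T\xi^\circ$ over the steps at which the monitor $e=(i,\pm)$ exists and has $w_e\ge800$.

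By Lemma 5, their increments are conditionally subgaussian, with total variance parameter at most $11\beta T\delta^2/\kappa=O(\Lambda^{-3})$. By the maximal Azuma–Hoeffding inequality, all $3y$ martingales stay in $[-0.1,0.1]$, except with probability $N^{-3}$.

*The discrepancy is bounded.* The exceptional events have total probability at most $9N^{-3}\le N^{-2}$. Suppose that none occurs, and fix a row $i$.

Each weight starts below $800$. A step that takes it across $800$ takes it to at most $800e^{2\delta\Lambda}$. While it remains at least $800$, its logarithm grows by at most $0.2$ in total, by (2) and the martingale bound. Hence every weight is always at most $1600$.

Sum (2) over the steps that row $i$ takes at level $k\ge0$. The set $I_i$ only shrinks, so the terms involving $u_j^2$ telescope, and their total is at most $\beta$ by (1). Using both monitors, we get
$$\Big|\sum_{\text{steps at level }k}\ \sum_{j\in I_i}a_{ij}\xi_j\Big|\le\sqrt{r_k}\,\big(\beta+\ln(640\cdot4^k)\big).$$

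The entries dropped at level $k$ each exceed $\sqrt{\eta r_k}$ in magnitude, and their squares sum to at most $r_k$. Their magnitudes therefore sum to at most $\sqrt{r_k/\eta}=2\beta\sqrt{r_k}$. All later movement of those columns changes the row by at most $4\beta\sqrt{r_k}$.

Level $-1$ contributes at most $0.1$, and replacing $u$ by $\sigma$ contributes at most $mN^{-2}\le1$. Altogether,
$$\Big|\sum_ja_{ij}\sigma_j\Big|\le1.1+\sum_{k\ge0}10\cdot2^{-k/2}(7007+1.4k)<C_0 .$$

*Execution.* Dual agent $i$ stores its row, its monitors, and the values $u_j$ and $v_j$ of its neighbors. It cleans its row locally.

Multiplication by $M$, $P$, $J$, $J^T$, $G$ or $Y$ takes two rounds of short messages. The primal agents send their entries, and the dual agents return weighted sums. Computing $v$ thus takes $O(\Lambda^2)$ rounds. The partition, the ball tests and the averages $\nu_C$ take $O(\Lambda L)$ rounds.

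For (a), each cluster sends its data to its root. The root computes the cluster's block of $S\zeta$ and sends it back. One iteration takes $O(\Lambda^2)$ rounds, and $T=O(\Lambda^{22})$.

For (b), one multiplication by $H$ takes $O(L)$ rounds. By Lemma 1, Horner's rule computes $S\zeta$ in $O(\sqrt D\,\Lambda^8)$ rounds.

For (c), the partition is obtained from all-pairs distances. Cleaning uses sorting and prefix sums. The coefficients of $\pi$ and the matrix $\pi(H)$ are obtained from parallel products of polynomials and matrices. Each of these operations has polylogarithmic depth and polynomial work. ∎

Simulating (b) on one processor gives a nearly linear number of arithmetic operations when $D$ is polylogarithmic.

The discrepancy bound can also be checked in one round. Every locally checkable problem with a polylogarithmic-round randomized algorithm has a polylogarithmic-round deterministic algorithm, if messages and local computation are unrestricted [23]. In that model, discrepancy $C_0$ is therefore attainable deterministically.

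### C. Mixed-Integer Solution Recovery

We pass from signs to general sets $X_\ell$ by repeated halving, in the manner of [10]. Each agent contributes one column at a time, so the network does not change.

**Theorem 2 (Local Rounding).** *Let Assumption 1 hold. Suppose that each agent $\ell$ holds a point $z_\ell$, given as a finite convex combination of points of $X_\ell$. Using $O(\log N)$ runs of Algorithm 1 and no other communication, the agents can choose $x_\ell\in X_\ell$ with $\mathbb Ex_\ell=z_\ell$ such that*
$$\|A(x-z)\|_\infty\le2C_0\Delta$$
*with probability at least $1-1/(2N)$. In particular, if $z$ is feasible for Problem 2 with $\rho=2C_0\Delta$, then $x$ is feasible for Problem 1 with that probability, and $\mathbb E\,c^Tx=c^Tz$.*

*Proof.* Let $n=\lceil4\log_2N\rceil$. Each agent draws a list of $2^n$ independent points from its convex combination. Replacing every $z_\ell$ by the mean of its list changes each constraint by a centered random variable of variance at most $m\Delta^22^{-n}$. By Chebyshev's inequality, all these changes are at most $\Delta$, except with probability $N^{-2}$.

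Suppose that the lists have length $2^k$. Agent $\ell$ arranges its points in $2^{k-1}$ pairs $(x,x')$. It orders each pair in turn so that $A_\ell(x-x')$ has nonpositive inner product with the sum of the earlier such vectors. The full sum then has squared norm at most $2^{k-1}\Delta^2$.

Set $d_\ell=2^{-k}\sum(x-x')$, so that
$$\|A_\ell d_\ell\|\le2^{-(k+1)/2}\Delta .$$
Run Algorithm 1 on the columns $2^{(k+1)/2}A_\ell d_\ell/\Delta$. Agent $\ell$ keeps the first point of each pair if $\sigma_\ell=1$, and the second otherwise. The mean of its list changes by $\sigma_\ell d_\ell$, which has conditional expectation zero.

After $n$ halvings, one point $x_\ell$ remains, and $\mathbb Ex_\ell=z_\ell$. Except with probability $(n+1)N^{-2}\le1/(2N)$, the total error is at most
$$\Delta+C_0\Delta\sum_{k\ge1}2^{-(k+1)/2}\le2C_0\Delta .\qquad∎$$

The point $z$ need not be a vertex, optimal or unique. Theorem 2 therefore applies to regularized saddle points and to the inexact iterates of [1], once each block is written as a convex combination.

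The relaxation can also be solved locally, by averaging over partitions as in [20]. Let
$$W_i=\sum_\ell\ \max_{x_\ell,x_\ell'\in X_\ell}\big(A_\ell(x_\ell-x_\ell')\big)_i$$
be the total range of constraint $i$.

**Assumption 2 (Slater Point).** *There are points $\bar z_\ell\in\operatorname{conv}(X_\ell)$ and numbers $\varphi\in(0,1]$ and $s>0$ such that $b_i-(A\bar z)_i\ge\max\{\varphi W_i,s\}$ for all $i$. Agent $\ell$ knows $\bar z_\ell$, and all agents know $\varphi$ and $s$.*

**Theorem 3 (Local Solution of the MILP).** *Let Assumptions 1 and 2 hold. Let $\alpha>0$, and suppose that*
$$\theta:=\alpha+\frac{2C_0\Delta}s\le1 .$$
*Allow unrestricted messages and local computation, including the exact solution of relaxed subproblems. Then Problem 1 has an optimal solution $x^*$. In*
$$O\Big(\frac1{\alpha\varphi}\log\frac N{\alpha\varphi}+\log^{24}N\Big)$$
*rounds, the agents can compute a point $x$ that is feasible for Problem 1 with probability at least $1-1/N$ and satisfies*
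$$\mathbb E\,c^Tx-c^Tx^*\le\theta\,\big(c^T\bar z-c^Tx^*\big).$$

*Proof.* In parallel, draw $\lceil18\Lambda/(\alpha\varphi)\rceil$ independent partitions from Proposition 1, with radius $1$ and failure parameter $\alpha\varphi/2$. Call a constraint *cut* if its dual agent and that agent's neighbors do not all lie in one cluster. By Chernoff's bound, except with probability $N^{-2}$, each constraint is cut in at most an $\alpha\varphi$ fraction of the partitions.

Each cluster solves Problem 2 with $\rho=0$ for its own primal agents, keeping only its uncut constraints. Let $z^*$ solve the full relaxation with $\rho=0$. Its restrictions are feasible for these subproblems, so each partition produces a point of cost at most $c^Tz^*$. That point violates a cut constraint $i$ by at most $W_i$, and it satisfies the other constraints.

The average $z'$ of these points thus has $c^Tz'\le c^Tz^*$. Outside the exceptional event,
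$$(Az')_i\le b_i+\alpha\varphi W_i\le b_i+\alpha s_i,\qquad\text{where }s_i=b_i-(A\bar z)_i .$$
Set $z=(1-\theta)z'+\theta\bar z$. Then
$$(Az)_i\le b_i-(\theta-\alpha)s_i\le b_i-2C_0\Delta .$$

Each agent writes $z_\ell$ as a finite convex combination, and the agents apply Theorem 2. The output is feasible with the stated probability, so $x^*$ exists by compactness. Finally,
$$\mathbb E\,c^Tx\le(1-\theta)c^Tz^*+\theta c^T\bar z,\qquad c^Tz^*\le c^Tx^* .\qquad∎$$

For example, suppose that each agent appears in at most $t$ constraints, with range one in each, and that each constraint involves at least $d$ agents. We can take $\Delta=\sqrt t$ and $s=\varphi d$, which gives
$$\theta=\alpha+O\Big(\frac{\sqrt t}{\varphi d}\Big).$$
The accuracy improves with the number of agents in each constraint, however many constraints the network has.

## IV. Lower Bounds

The following standard examples show that the error has the right order and that communication is needed.

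**Proposition 2.**

*(a) For infinitely many $t$, there is an instance with unit ranges and $t$ constraints per agent, and a relaxed point $z$, such that every mixed-integer $x$ has $\|A(x-z)\|_\infty\ge\sqrt t/2$.*

*(b) Every algorithm for Problem 3 without communication has worst-case expected error $\Omega(\sqrt D)$, even with shared randomness.*

*(c) Attaining any fixed constant error in Problem 3 with probability $1-1/N$ requires $\Omega(\log\log N)$ rounds, even with unrestricted messages and a sufficiently large constant $D$.*

*Proof.* (a) Let $A$ be a $t\times t$ Hadamard matrix, $X_\ell=\{0,1\}$ and $z=\mathbf 1/2$. Then $\|A(x-z)\|=t/2$ for every $x$.

(b) Use one row with $D$ independent entries, uniform on $\{1/2,1\}$. Given the shared randomness, the terms $\sigma_ja_j$ are independent, bounded by $1$, and of variance at least $1/16$. The Berry–Esseen theorem gives the claim.

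(c) Take a $D$-regular graph. Place a dual agent at each vertex and a primal agent at each edge. The column of an edge has entries $1/\sqrt2$ and $-1/\sqrt2$ at its two endpoints.

A signing orients the edges. If its error is below $D/\sqrt2$, the orientation has no sink. For constant $D\ge3$, finding a sinkless orientation with high probability requires $\Omega(\log\log N)$ rounds [21], [22]. ∎

## V. Conclusion

Constant-discrepancy signs can be found from polylogarithmic neighborhoods and in polylogarithmic parallel depth. As a result, a block network can round a relaxed MILP solution with a tightening proportional to the contribution of one agent.

These results are asymptotic. The constants and exponents are far too large for practical use, and no simulation is reported. We have not analyzed finite-precision arithmetic, and the cost guarantees hold in expectation.

Two questions remain. One is where the true round complexity lies between $\log\log N$ and $\log^{24}N$. The other is whether short messages allow polylogarithmically many rounds at every degree.

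## References

[1] L. Fina and M. Hale, "Technical report: Distributed asynchronous large-scale mixed-integer linear programming via saddle point computation," arXiv:2211.11842, 2022.

[2] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, 2016.

[3] A. Falsone, K. Margellos, and M. Prandini, "A decentralized approach to multi-agent MILPs: Finite-time feasibility and performance guarantees," *Automatica*, 2019.

[4] A. Camisa, I. Notarnicola, and G. Notarstefano, "Distributed primal decomposition for large-scale MILPs," *IEEE Trans. Automatic Control*, 2022.

[5] L. Fina, C. Petersen, and M. Hale, "Distributed asynchronous mixed-integer linear programming with feasibility guarantees," arXiv:2410.10828, 2024.

[6] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

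[7] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979, 2026.

[8] S. Guo, E. X. Fang, and J. Lu, "Vector balancing in polynomial time," arXiv:2609.23540, 2026.

[9] E. Anand and P. Chen, "The Komlós problem in matrix-multiplication time," arXiv:2610.20995, 2026.

[10] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combinatorics*, 1986.

[11] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, 2010.

[12] M. Ghaffari, J. Hirvonen, F. Kuhn, Y. Maus, J. Suomela, and J. Uitto, "Improved distributed degree splitting and edge coloring," *Distributed Computing*, 2020.

[13] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, 1981.

[14] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Computing*, 2015.

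[15] A. Levy, H. Ramadas, and T. Rothvoss, "Deterministic discrepancy minimization via the multiplicative weight update method," *IPCO*, 2017.

[16] N. Bansal and H. Jiang, "Decoupling via affine spectral-independence: Beck–Fiala and Komlós bounds beyond Banaszczyk," arXiv:2508.03961, 2025.

[17] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

[18] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[19] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[20] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," *SODA*, 2006.

[21] S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempiäinen, J. Rybicki, J. Suomela, and J. Uitto, "A lower bound for the distributed Lovász local lemma," *STOC*, 2016.

[22] Y.-J. Chang, T. Kopelowitz, and S. Pettie, "An exponential separation between randomized and deterministic complexity in the LOCAL model," *SIAM J. Computing*, 2019.

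[23] V. Rozhoň and M. Ghaffari, "Polylogarithmic-time deterministic network decomposition and distributed derandomization," *STOC*, 2020.
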